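# The Langevin corrector provably corrects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictor–corrector analyses of diffusion models use a short Langevin run to turn a Wasserstein error $W$ into a total variation error $O(\sqrt L\,W)$, where $L$ is the Lipschitz constant of the score. Without log-concavity, this bound stops improving at time $1/L$. We show that the error itself keeps decreasing. At time $t\ge 1/L$ it is $O\bigl(W/\sqrt t+LW^2/\ln(2+L^2W^2t)\bigr)$, in every dimension and with no isoperimetric assumption. Bounded errors are removed altogether, up to the sharp radius $\sqrt{2\ln(Lt)/L}$. We extend the error bound to discretized overdamped and underdamped correctors with estimated scores. We also prove that, up to a logarithm, no algorithm making polynomially many queries corrects faster per round. A by-product is an HWI inequality with no additive curvature term.

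## 1 Introduction

Predictor–corrector samplers [Son+21] alternate between two operations. The predictor moves a sample to a lower noise level. The corrector then runs a Langevin diffusion at that level, in the hope of repairing the predictor's mistakes.

Chen, Chewi, Lee, Li, Lu, and Salim [Che+23] proved polynomial guarantees for this scheme when the predictor is the probability flow ODE. Their argument rests on Wasserstein-to-TV regularization. Suppose that the target $q$ has an $L$-Lipschitz score, and that we hold an $L$-Lipschitz estimate of it with $L^2(q)$ error $\varepsilon_{\rm sc}$. Up to discretization, one short corrector epoch takes an input law $p$ to within
$$O\bigl(\sqrt L\,W_2(p,q)+\varepsilon_{\rm sc}/\sqrt L\bigr)\tag{1}$$
of $q$ in total variation [Che+23, Theorems 4 and 5].

In (1), the corrector converts the error from one metric to another, and all of it is still charged to the output. We ask whether the corrector can also *remove* error, and how much of it any corrector could remove.

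There are reasons for pessimism. Langevin dynamics can mix arbitrarily slowly for smooth targets, and nearby trajectories can separate at rate $e^{Lt}$. The classical estimate behind (1),
$$\mathsf{KL}(pP_t\,\|\,q)\le \frac{L\,W_2^2(p,q)}{2(1-e^{-2Lt})},\tag{2}$$
gains only a constant factor after time $1/L$. Nevertheless, a small displacement of the target puts little weight on the slow modes of the dynamics. This turns out to be enough for convergence.

### 1.1 Our contributions

- We prove versions of three inequalities from the log-concave theory for every smooth target: Wasserstein stability for all time, convergence at rate $1/t$, and HWI without an additive defect (Theorem 2).
- We find the largest bounded error that the Langevin diffusion repairs by time $t$, including the leading constant (Theorem 3).
- We improve (1) for both correctors of [Che+23] (Theorem 4). With sufficiently accurate correctors, their first-order predictor contributes only a second-order error (Corollary 1).
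- We give lower bounds for arbitrary algorithms (Theorem 5). In particular, momentum cannot turn the diffusive rate into a ballistic one.

**Theorem 1 (Informal).** *Let $r=\sqrt L\,W_2(p,q)$ and $\eta=\varepsilon_{\rm sc}/\sqrt L$, with $\eta\le r\le1$. Allow $N$ rounds of polynomially many score queries, where $N$ and the dimension are at least logarithmically large. Up to a logarithmic factor, the best worst-case TV error of any corrector is*
$$\sqrt{r\eta}+\frac r{\sqrt N}+r^2,$$
*and the Langevin corrector attains it. If $W_2$ is replaced by $W_\infty$, the last term disappears.*

For comparison, (1) is of order $r$ throughout this range.

### 1.2 Related works

Short-time regularization goes back to [Wan97, BGL01], and to [GW12] for the underdamped diffusion. Sharp and discrete-time versions appear in [AC23]. Sub-Gaussian transport costs are used to obtain Rényi bounds in [AC24]. Wasserstein-to-TV conversion remains a component of later samplers [GCC24, Guo+26]. To our knowledge, (2) was the best long-time bound available from smoothness and a Wasserstein-accurate start.

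Our proofs combine short-time smoothing with spectral information, as do Ledoux's proof of Buser's inequality [Led94] and Wang's log-Sobolev criterion [Wan97]. Wang's criterion and the $e^{O(LR^2)}$ mixing bound of [Ma+19] depend exponentially on the spread of the target or of its non-convex region. Here only the size of the initial error enters the exponent.

Other guarantees without a spectral gap control the Fisher information [Bal+22, CW26], use scores along an annealing path from the initial law [GTC25], or combine initialization from data with a higher-order spectral gap [KLV25].

Hiding a bump is a standard way to prove sampling lower bounds [CGLL23, HZ25], and Theorem 5(b) is an instance of it. Theorem 5(c) adapts the idea that a large random graph looks like a tree to a local explorer [GR02, Chi+03]. Our parallel implementation uses Picard iteration, as in [SL19, ACV24].

Our subject is the correction problem. We do not improve the best end-to-end complexity of diffusion sampling, for which faster methods such as [CCDR26] are now available.

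## 2 Preliminaries

### 2.1 Corrector steps

Let $q$ be a positive density on $\mathbb R^d$ with finite second moment. The overdamped Langevin diffusion is
$$dz_t=\nabla\ln q(z_t)\,dt+\sqrt2\,dB_t,$$
and $P_t$ denotes its semigroup. The underdamped diffusion with friction $\gamma=\sqrt L$ is
$$dz_t=v_t\,dt,\qquad dv_t=(\nabla\ln q(z_t)-\gamma v_t)\,dt+\sqrt{2\gamma}\,dB_t.$$

An *overdamped epoch* runs the first process for time $\tau=1/L$. An *underdamped epoch* draws a fresh $v_0\sim\mathcal N(0,I)$, runs the second process for time $\tau=1/\sqrt L$, and keeps the position.

In either case, $K$ denotes the resulting kernel on $\mathbb R^d$. It is reversible with respect to $q$. In the underdamped case, this holds because reversing both time and velocity preserves the law of the stationary process.

### 2.2 An exponential transport cost

Define
$$\mathcal W(p,q)^2=\inf\ \mathbb E\,\frac{e^{2L\|X-Y\|^2}-1}{2L},$$
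where the infimum is over couplings of $X\sim q$ and $Y\sim p$. We always have $W_2\le\mathcal W$. The two costs are comparable for displacements of size $O(1/\sqrt L)$.

**Notation.** The relative Fisher information is $\mathsf{FI}(p\|q)=\mathbb E_p\|\nabla\ln(p/q)\|^2$. The constants $C,C_0,C_1$, and those hidden by $\lesssim$, are universal.

## 3 Results

### 3.1 Assumptions

We use the score assumptions of [Che+23] at a single noise level.

**Assumption 1 (Lipschitz score).** The map $\nabla\ln q$ is $L$-Lipschitz.

**Assumption 2 (score estimate).** The estimate $s$ is $L$-Lipschitz, and $\mathbb E_q\|s-\nabla\ln q\|^2\le L\eta^2$.

The input law $p$ may be singular, and $s$ need not be a gradient.

### 3.2 Algorithms

Let $h$ divide $\tau$. The implemented epoch $\widehat K$ replaces $\nabla\ln q(z_t)$ by $s(z_{\lfloor t/h\rfloor h})$. Our corrector repeats this epoch $n$ times. Its accuracy per epoch is measured by
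$$\bar\eta=\begin{cases}\eta+\sqrt{Ldh}&\text{(overdamped)},\\ \eta+\sqrt{Ld}\,h&\text{(underdamped)}.\end{cases}$$
We also allow the exact case $\widehat K=K$, for which $\bar\eta=0$.

### 3.3 Convergence guarantees

**Theorem 2 (long-time regularization).** *Under Assumption 1, every $p$ with $\mathcal W(p,q)<\infty$ satisfies*
$$W_2(pP_t,q)\le4\,\mathcal W(p,q)\qquad(t\ge0),\tag{3}$$
$$\chi^2(pP_t\,\|\,q)\le\frac{\mathcal W(p,q)^2}{t-1/L}\qquad(t>1/L),\tag{4}$$
$$\mathsf{KL}(p\,\|\,q)\le9\,\mathcal W(p,q)\sqrt{\mathsf{FI}(p\,\|\,q)}.\tag{5}$$

The usual HWI inequality has the additional term $LW_2^2/2$, which does not vanish with the Fisher information. The next theorem shows that some exponential cost is necessary in (4).

**Theorem 3 (sharp radius).** *Fix $c>0$. Consider the supremum of $\mathsf{TV}(pP_t,q)$ over all dimensions, all $q$ satisfying Assumption 1, and all $p$ with*
$$W_\infty(p,q)\le c\sqrt{2\ln(Lt)/L}.$$
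*As $Lt\to\infty$, this supremum tends to $0$ if $c<1$ and to $1$ if $c>1$.*

For the implemented correctors, define
$$\omega(r,n)=\frac r{\sqrt n}+\frac{r^2}{\ln(2+nr^2)}.$$

**Theorem 4 (implemented correctors).** *Suppose that Assumptions 1 and 2 hold, $n\ge1$, and $n\bar\eta\le2$. Couple $X\sim q$ and $Y\sim p$ in any way, and put $D=\sqrt L\,\|X-Y\|$. For either corrector and every $u>0$,*
$$\mathsf{TV}(p\widehat K^n,q)\le\mathbb P(D>u)+C\sqrt{\frac{\mathbb E[(e^{37D^2}-1)\mathbf 1_{D\le u}]}n}+C\sqrt n\,\bar\eta.\tag{6}$$
*In particular, if $\sqrt L\,W_2(p,q)\le r$, then*
$$\mathsf{TV}(p\widehat K^n,q)\lesssim\omega(r,n)+\sqrt n\,\bar\eta.\tag{7}$$

For example, suppose that $W_\infty(p,q)\lesssim1/\sqrt L$, so that (1) gives only a constant. If $\eta\le\varepsilon^2/2$, take $n=\lceil\varepsilon^{-2}\rceil$ underdamped epochs with $h\asymp\varepsilon^2/\sqrt{Ld}$. By (6), the TV error is $O(\varepsilon)$ after $O(\sqrt d/\varepsilon^4)$ score evaluations, however slowly the dynamics mix.

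We can insert Theorem 4 into the algorithms DPOM and DPUM of [Che+23]. In their notation, $T\ge1$ is the time horizon, $h_{\rm pred}$ is the predictor step, $\mathfrak m_2^2$ is the second moment of the data, and $\varepsilon$ is the early stopping error.

**Corollary 1.** *Under Assumptions 1–4 of [Che+23], let $r=C(L\sqrt d\,h_{\rm pred}+\bar\eta)\le1$, where $\eta=\varepsilon_{\rm sc}/\sqrt L$. Run DPOM or DPUM with $\lfloor r/\bar\eta\rfloor$ epochs in each corrector phase. The TV error of the output is*
$$\lesssim(\sqrt d\vee\mathfrak m_2)e^{-T}+LT\,\bigl(r^2+\sqrt{r\bar\eta}\bigr)+\varepsilon.$$

The original bound has $LTr$ as its middle term.

### 3.4 Lower bounds

A general corrector is a randomized algorithm that receives one sample from $p$, queries $s$, and returns a point. It may make $Q$ queries in total, arranged in $N$ adaptive rounds. Let $\mathsf{Err}$ be the infimum, over such algorithms, of the worst-case TV error. The worst case is over all $(p,q,s)$ in dimension $d$ that satisfy Assumptions 1 and 2 and $\sqrt L\,W_2(p,q)\le r$.

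**Theorem 5.** *Let $r>0$, $Q\ge\max\{2,N,1/r\}$, and $d\ge C\ln Q$. Then:*

*(a) $\mathsf{Err}\gtrsim1\wedge\sqrt{r\eta}$, provided $\eta\le r$;*

*(b) $\mathsf{Err}\gtrsim1\wedge(r^2/\ln Q)$;*

*(c) $\mathsf{Err}\gtrsim N^{-1/2}\,\bigl(1\wedge(r/\ln Q)\bigr)$.*

*Parts (b) and (c) hold with exact scores. Parts (a) and (c) hold under the stronger promise $\sqrt L\,W_\infty(p,q)\le r$.*

By (b), reducing the error to a small $\varepsilon\ll r^2$ takes $\exp(\Omega(r^2/\varepsilon))$ queries in high dimension. This matches the exponent that (7) gives. The formal version of Theorem 1 is as follows.

**Corollary 2 (optimal correction).** *Let $0\le\eta\le r\le1$ with $r>0$. Suppose that $N\ge C\ln(2d/r)$, $Q\ge2dN^4/r^2$, and $d\ge C\ln Q$. With $n_*=\min\{N,r/\eta\}$,*
$$\frac{\omega(r,n_*)}{\ln Q}\lesssim\mathsf{Err}\lesssim\omega(r,n_*).$$
*Under the $W_\infty$ promise, the same holds with $r/\sqrt{n_*}$ in place of $\omega(r,n_*)$.*

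## 4 Proof overview

**Why trajectories are the wrong objects.** Two diffusions started on opposite sides of a ridge may fall into different wells and stay there. Thus no decay estimate can hold uniformly over pairs of nearby starting points. We must use the fact that one starting point has law $q$, and allow errors from different pairs to cancel.

**Evolving the test function.** Fix a bounded $f$ and let $g=K^{n-1}f$. This function may be far from constant, because it remembers the well in which the chain started. However, it is almost constant over a single transition from a typical point. By the spectral theorem, its variance under $K(X,\cdot)$ is $O(1/n)$ on average over $X\sim q$.

**Using smoothness once.** Smoothness bounds the $\chi^2$ divergence between $K(Y,\cdot)$ and $K(X,\cdot)$. Cauchy–Schwarz multiplies this divergence by the small variance above. Exponential separation of trajectories is therefore paid for during the first epoch only.

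In continuous time, the first epoch turns $\mathcal W$ into the linearized Wasserstein norm $\dot H^{-1}(q)$. The Langevin semigroup contracts this norm for every target. For the corrector, this supplies the data-processing inequality that $W_2$ lacks.

**Why correction is diffusive.** For the main lower bound, we place mass along thin tubes that form a random graph with $\ell$ layers. Sliding the mass a short distance along the tubes creates a surplus in one layer and a deficit $\ell/2$ layers away. The score reveals adjacent tubes, but it does not reveal which of them lead to the next layer. Any algorithm therefore moves between layers as a random walk does, and needs about $\ell^2$ rounds to cancel the error.

## 5 Conclusion

For every smooth target, a Langevin corrector removes short-range errors at a diffusive rate, and its range grows as the square root of the logarithm of its running time. In the worst case, other algorithms cannot substantially improve either feature. Three questions remain.

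- What is the optimal *total* number of queries? Corollary 2 settles the number of rounds.
- Is the constant in Theorem 3 optimal among all algorithms?
- Can the logarithmic gap in Corollary 2 be closed?

## A Notation and overview

We write $\|\cdot\|_q$ for the $L^2(q)$ norm and $\mu f=\int f\,d\mu$. By Cauchy–Schwarz,
$$|\mu f-\nu f|^2\le\chi^2(\mu\|\nu)\operatorname{Var}_\nu f.\tag{8}$$

The semigroup $P_t$ is self-adjoint on $L^2(q)$, with Dirichlet form $\|\nabla f\|_q^2$. The spectral theorem gives
$$\mathbb E_{X\sim q}\operatorname{Var}_{P_t(X,\cdot)}f=\|f\|_q^2-\|P_tf\|_q^2\le2t\,\|\nabla f\|_q^2,\tag{9}$$
$$\|\nabla P_tf\|_q^2\le\min\Bigl\{\|\nabla f\|_q^2,\ \frac{\|f\|_q^2}{2et}\Bigr\}.\tag{10}$$

We use the following known results, which hold under Assumption 1.

- **Harnack inequality** [Wan97; BGL14, §5.6]. For $f\ge0$ and $\alpha>1$,
$$(P_tf(y))^\alpha\le P_t(f^\alpha)(x)\,\exp\Bigl(\frac{\alpha L\|x-y\|^2}{2(\alpha-1)(1-e^{-2Lt})}\Bigr).$$
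- **HWI inequality** [OV00]. $\mathsf{KL}(p\|q)\le W_2(p,q)\sqrt{\mathsf{FI}(p\|q)}+\frac L2W_2^2(p,q)$.
- **Entropy dissipation** [BGL14, Chapter 5]. $-\partial_t\mathsf{KL}(pP_t\|q)=\mathsf{FI}(pP_t\|q)\le e^{2Lt}\,\mathsf{FI}(p\|q)$.
- **Comparison with $\dot H^{-1}$** [Pey18]. $W_2(\mu,q)\le2\sup\{|\mu f-qf|:\|\nabla f\|_q\le1\}$.

Integration by parts also gives $\mathbb E_q\|\nabla\ln q\|^2\le Ld$.

Appendix B treats one epoch. Appendices C and D prove the convergence guarantees, Appendix E proves the lower bounds, and Appendix F combines them.

## B One corrector epoch

The first lemma is the standard coupling by change of measure [ATW06, GW12]. We include the proof to cover discretized drifts.

**Lemma 1.** *For all $x,y$,*
$$\chi^2\bigl(\widehat K(y,\cdot)\,\|\,\widehat K(x,\cdot)\bigr)\le e^{\beta L\|x-y\|^2}-1,$$
*where $\beta=2$ in the overdamped case and $\beta=37$ in the underdamped case. The same holds for $K$.*

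**Proof.** Let $\Delta=y-x$, and let $z$ be the process started at $x$. Write $\sigma^2=2$ in the overdamped case and $\sigma^2=2\gamma$ in the underdamped case. In both cases, $\tau/\sigma^2=1/(2L)$.

In the overdamped case, set $z'_t=z_t+(1-t/\tau)\Delta$. This process starts at $y$ and solves the same equation with an extra adapted drift $a_t$. By the Lipschitz assumption,
$$\|a_t\|\le(1/\tau+L)\|\Delta\|=2L\|\Delta\|.$$

In the underdamped case, let $\phi(t)=1-3(t/\tau)^2+2(t/\tau)^3$, and set $z'_t=z_t+\phi(t)\Delta$ and $v'_t=v_t+\dot\phi(t)\Delta$. This process starts at $(y,v_0)$. The extra drift appears only in the velocity equation, and
$$\|a_t\|\le(|\ddot\phi|+\gamma|\dot\phi|+L)\|\Delta\|\le8.5L\|\Delta\|.$$

In both cases $z'_\tau=z_\tau$. Girsanov's theorem gives a density $Z$ under which $B_t+\int_0^ta_u\,du/\sigma$ is a Brownian motion. Under the new measure, $z_\tau$ has law $\widehat K(y,\cdot)$. If $\|a_t\|\le A$ deterministically, then $\mathbb EZ^2\le e^{\tau A^2/\sigma^2}$. The claim follows by data processing. ∎

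**Lemma 2.** *For $k\ge1$, we have $\mathbb E_{X\sim q}\,\mathsf{KL}\bigl(K^k(X,\cdot)\,\|\,\widehat K^k(X,\cdot)\bigr)\lesssim k\bar\eta^2$.*

**Proof.** By the chain rule and stationarity, it suffices to treat $k=1$. As in [Che+23, Appendix D], Girsanov's theorem bounds the left side by
$$\frac1{2\sigma^2}\int_0^\tau\mathbb E\|s(z_{\lfloor t/h\rfloor h})-\nabla\ln q(z_t)\|^2\,dt,$$
where $z$ is the exact stationary process. The integrand is at most $2L\eta^2+2L^2\,\mathbb E\|z_t-z_{\lfloor t/h\rfloor h}\|^2$. The last expectation is at most $2Ldh^2+4dh\le6dh$ in the overdamped case, and at most $dh^2$ in the underdamped case. Now use $\tau/\sigma^2=1/(2L)$. ∎

## C Long-time regularization

**Proof of Theorem 2.** Put $\tau=1/L$ and $\mathcal W=\mathcal W(p,q)$. For bounded $f$ and any coupling,
$$pP_\tau f-qf=\mathbb E[P_\tau f(Y)-P_\tau f(X)].$$
Apply (8) and Lemma 1 inside the expectation, then use Cauchy–Schwarz and optimize the coupling. This gives
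$$|pP_\tau f-qf|\le\sqrt{2L}\,\mathcal W\,\bigl(\|f\|_q^2-\|P_\tau f\|_q^2\bigr)^{1/2}.$$
Thus $\varrho=d(pP_\tau)/dq$ belongs to $L^2(q)$, and the inequality extends to all $f\in L^2(q)$. By (9),
$$|pP_\tau f-qf|\le2\,\mathcal W\,\|\nabla f\|_q.\tag{11}$$

For $t>\tau$, apply (11) to $P_{t-\tau}f$. The first bound in (10) and the comparison with $\dot H^{-1}$ yield (3). The second bound in (10) yields $\chi^2(pP_t\|q)\le2\mathcal W^2/(e(t-\tau))$, which implies (4). For $t\le\tau$, synchronous coupling gives $W_2(pP_t,q)\le e\,W_2(p,q)$, so (3) holds there too.

For (5), write $I=\mathsf{FI}(p\|q)$ and $W=W_2(p,q)$. If $\sqrt I\ge LW$, the HWI inequality already gives $\mathsf{KL}(p\|q)\le\frac32W\sqrt I$. Otherwise, entropy dissipation gives
$$\mathsf{KL}(p\|q)-\mathsf{KL}(pP_\tau\|q)\le\frac{e^2-1}{2L}\,I\le\frac{e^2-1}2\,W\sqrt I.$$

For $x\ge0$ we have
$$x\ln x-x+1\le2(x-1)\ln\frac{1+x}2.$$
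When $x\ge1$, this follows from Jensen's inequality applied to $\int_1^x\ln y\,dy$. When $x\le1$, the left side is at most $(x-1)^2$ and the right side is at least $(x-1)^2$.

Take $f=\ln\frac{1+\varrho}2$. Since $(1+\varrho)^2\ge4\varrho$, we have $\|\nabla f\|_q^2\le\mathsf{FI}(pP_\tau\|q)/4\le e^2I/4$. By (11),
$$\mathsf{KL}(pP_\tau\|q)\le2\int(\varrho-1)f\,dq\le2e\,\mathcal W\sqrt I.$$
Finally, $2e+(e^2-1)/2<9$. ∎

**Proof of Theorem 3.** By scaling, take $L=1$.

*The case $c<1$.* Choose constants $\alpha\ge2$ and $S>0$ so large that
$$\kappa=\frac{\alpha}{(\alpha-1)(1-e^{-2S})}$$
satisfies $\kappa c^2<1$. For $0\le f\le1$, let $g=P_{t-S}f$. Apply the Harnack inequality at time $S$ to $|g-P_Sg(x)|$, which is at most $1$. Whenever $\|x-y\|^2\le2c^2\ln t$, we obtain
$$|P_tf(y)-P_tf(x)|^\alpha\le t^{\kappa c^2}\operatorname{Var}_{P_S(x,\cdot)}g.$$
Average over an optimal $W_\infty$ coupling, and use Jensen's inequality, (9), and (10). Then
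$$\mathsf{TV}(pP_t,q)^\alpha\le \frac{S\,t^{\kappa c^2}}{t-S}\longrightarrow0.$$

*The case $c>1$.* Define the large parameter $a$ by $t=e^{a^2/2-2a}$, and put $k=\sqrt{a^2/2-a}$. Let $V(0)=0$ and
$$V'(x)=\begin{cases}x,&x\le a,\\2a-x,&a\le x\le2a+k,\\x-2a-2k,&x\ge2a+k.\end{cases}$$
The derivative is $1$-Lipschitz. The potential has a barrier of height $a^2$ at $2a$, and a second well of height $a^2/2+a$ at $2a+2k$.

Let $\nu\propto e^{-V}$, $d=\lceil e^{a^2/2}\rceil$, and $q=\nu^{\otimes d}$. We have
$$\nu([2a,\infty))\lesssim ae^{-a^2/2-a},\qquad\nu([a-1,a-\tfrac12])\gtrsim e^{-a^2/2+a/2}.$$
Hence the largest coordinate under $q$ lies in $[a-1,2a)$ with probability tending to one.

Define $p$ by adding $a+1+\sqrt a$ to the largest coordinate. Then $W_\infty(p,q)\le(1+o(1))\sqrt{2\ln t}$. It suffices to show that a coordinate started at or above $2a+\sqrt a$ stays above $2a$ until time $t$, with probability tending to one.

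Let $\zeta$ equal $1$ up to $2a+2k$, decrease linearly to $0$ over the next unit interval, and vanish afterwards. Put
$$\psi(x)=\int_x^\infty e^{V(y)-a^2}\zeta(y)\,dy.$$
This function is nonnegative and nonincreasing. For large $a$,
$$\psi(2a)\ge\tfrac12,\qquad\psi(2a+\sqrt a)\le(2k+1)e^{-a/2},$$
and almost everywhere
$$\psi''-V'\psi'=-e^{V-a^2}\zeta'\le e^{1/2-k^2}.$$
By Itô's formula and optional stopping, the probability of reaching $2a$ by time $t$ is at most $2(2k+1)e^{-a/2}+2te^{1/2-k^2}$. This tends to zero because $te^{-k^2}=e^{-a}$. ∎

## D Implemented correctors

Comparing $p\widehat K^n$ directly with $pK^n$ would require control of the score error under $p$. The Lipschitz assumption controls it only up to a term of order $r$, which would erase our gain. We arrange the proof so that score errors are evaluated only under $q$.

**Proof of Theorem 4.** Fix $0\le f\le1$, and set
$$g=K^{n-1}f,\qquad\widehat g=\widehat K^{n-1}f,\qquad v(x)=\operatorname{Var}_{\widehat K(x,\cdot)}\widehat g.$$
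We first show that $\mathbb E_qv\lesssim1/n$.

For $0\le F\le1$ and probability measures $\mu,\widehat\mu$,
$$\widehat\mu F\le2\mu F+2\int\bigl(\sqrt{d\mu}-\sqrt{d\widehat\mu}\bigr)^2\le2\mu F+2\,\mathsf{KL}(\mu\|\widehat\mu).$$
Apply this to $\mu=K(x,\cdot)$, $\widehat\mu=\widehat K(x,\cdot)$, and $F=(\widehat g-Kg(x))^2$, noting that $v(x)\le\widehat\mu F$. Integrating over $x\sim q$ and using Lemma 2 gives
$$\mathbb E_qv\le4\|\widehat g-g\|_q^2+4\bigl(\|g\|_q^2-\|Kg\|_q^2\bigr)+C\bar\eta^2.$$
Pinsker's inequality and Lemma 2 give $\|\widehat g-g\|_q^2\lesssim n\bar\eta^2$. Since $K$ is a self-adjoint contraction,
$$\|g\|_q^2-\|Kg\|_q^2\le\sup_{|\lambda|\le1}\lambda^{2n-2}(1-\lambda^2)\le\frac1n.$$
The hypothesis $n\bar\eta\le2$ now gives $\mathbb E_qv\lesssim1/n$.

Next, decompose
$$p\widehat K^nf-qf=\mathbb E[\widehat K\widehat g(Y)-\widehat K\widehat g(X)]+(q\widehat K^nf-qf).$$
The last term is $O(\sqrt n\,\bar\eta)$ by Lemma 2. In the first term, the event $D>u$ contributes at most its probability. On the complement, (8) and Lemma 1 bound the integrand by $\sqrt{(e^{37D^2}-1)\,v(X)}$. Cauchy–Schwarz proves (6).

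For (7), take an optimal $W_2$ coupling and choose $37u^2=\frac12\ln(2+nr^2)$. Markov's inequality gives $\mathbb P(D>u)\lesssim r^2/\ln(2+nr^2)$. Since $e^x-1\le xe^x$, the second term of (6) is
$$\lesssim rn^{-1/2}(2+nr^2)^{1/4}.$$
If $nr^2\le1$, this is $O(r/\sqrt n)$. Otherwise it is $O(r^2(nr^2)^{-1/4})$, and hence $O(r^2/\ln(2+nr^2))$. ∎

**Proof of Corollary 1.** By [Che+23, Lemma 5], a predictor phase started from the true marginal has $W_2$ error $O(\sqrt{Ld}\,h_{\rm pred}+\varepsilon_{\rm sc}/L)$. This is at most $r/\sqrt L$. By (7) with $n=\lfloor r/\bar\eta\rfloor$, the following corrector phase leaves TV error $O(r^2+\sqrt{r\bar\eta})$.

The triangle and data-processing inequalities add these errors over the $O(LT)$ phases. The initialization error $O((\sqrt d\vee\mathfrak m_2)e^{-T})$ and the early stopping error $\varepsilon$ are those of [Che+23, Appendix E]. ∎

## E Lower bounds

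The problem is invariant under dilation, so we may choose $L$ in each construction. We may also work in any dimension $m\le d$ and append independent $\mathcal N(0,1/L)$ coordinates.

### E.1 Score error

**Proof of Theorem 5(a).** Assume $\eta>0$, and take $L=1$. Let $p=\mathcal N(0,r/\eta)$ and $s=\nabla\ln p$. Both targets $q_\pm=\mathcal N(\pm r,r/\eta)$ are admissible, and $W_\infty(p,q_\pm)=r$. The algorithm has the same output law for both. Its worst-case error is therefore at least $\frac12\mathsf{TV}(q_+,q_-)\gtrsim1\wedge\sqrt{r\eta}$. ∎

### E.2 A hidden bump

Let $m=\lceil C_0\ln Q\rceil$, with $C_0$ sufficiently large, and let $\rho=1/20$. For $\theta$ uniform on the unit sphere of $\mathbb R^m$ and any fixed subspace $H$ of dimension at most three,
$$\mathbb P\bigl(\operatorname{dist}(\theta,H)\le\tfrac12\bigr)\le6e^{-m/8}.\tag{12}$$
Indeed, one coordinate of $\theta$ in an orthonormal basis of $H$ must then have absolute value at least $1/2$. Each such cap has measure at most $e^{-m/8}$.

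Define a background density
$$b(x)\propto\exp\bigl(-\tfrac m2\operatorname{dist}(x,B(0,2))^2\bigr).$$
Its score is $m$-Lipschitz, and it equals a constant $b_0$ on $B(0,2)$. The squared distance is at least $\|x\|^2/2-4$, so $b_0\ge e^{-2m}(m/4\pi)^{m/2}$. Also $\operatorname{vol}B(0,\rho/2)\ge(\rho/\sqrt m)^m$. Therefore $b_0\operatorname{vol}B(0,\rho/2)\ge e^{-Cm}$.

Let $0\le\varphi\le1$ be a smooth radial function, supported in $B(0,\rho)$ and equal to $1$ on $B(0,\rho/2)$. Choose it so that its gradient and the operator norm of its Hessian are $O(1)$. For every $\lambda\in(0,1]$, there is $A\lesssim m$ such that
$$\xi=b_0(e^{A\varphi}-1)/\lambda$$
is a probability density. For a probability measure $\mu$ on the closed unit ball, define
$$q_\mu(x)=\frac{b(x)+\lambda(\mu*\xi)(x)}{1+\lambda}=\frac{b(x)}{1+\lambda}\int e^{A\varphi(x-\theta)}\,\mu(d\theta).\tag{13}$$
The Hessian of the logarithm of the integral is an average of $A\nabla^2\varphi$ plus a covariance of $A\nabla\varphi$. Hence the score of $q_\mu$ is $C_1m^2$-Lipschitz. It is $C_1m$-Lipschitz when $\mu$ is a point mass.

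**Proof of Theorem 5(b).** Take $L=C_1m$ and $\lambda=1\wedge(r^2/L)$. Let $p=q_{\delta_0}$ and $q=q_{\delta_\theta}$, where $\theta$ is uniform on the sphere. Moving the bump shows that $W_2^2(p,q)\le\lambda$, so the instance is admissible.

Run the algorithm with answers $\nabla\ln b$. This run is independent of $\theta$, and it agrees with the true run unless a query lands in $B(\theta,\rho)$. By (12), the true output lies in that ball with probability at most $6(Q+1)e^{-m/8}$. This is at most $\lambda/4$, because $r\ge1/Q$ and $C_0$ is large. The target gives the ball mass at least $\lambda/2$. The average TV error is thus at least $\lambda/4$. ∎

### E.3 A network of tubes

Take $\lambda=1$ and $L=C_1m^2$. Let $\ell=4\lceil13\sqrt{N+2}\rceil$ and $M=\lceil CQ^2\rceil$.

Form a multigraph with $\ell$ layers, indexed cyclically, each containing $M$ vertices. Join each layer to the next by two independent uniform perfect matchings. Every vertex then has two upward and two downward edges. The *layer of an edge* is the layer from which it goes upward.

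Give the vertices independent uniform positions $\theta_v$ on the unit sphere, and draw the edges as segments. Let $\mu_i$ be the law of a uniform point on a uniformly chosen edge of layer $i$. Set
$$\mu=\frac1\ell\sum_i\mu_i,\qquad q=q_\mu,\qquad\nu_i=\mu_i*\xi.$$
Say that a point *touches* an edge if it lies within distance $\rho$ of the segment. By (13), the score at a point depends only on the segments it touches.

**Lemma 3.** *For $0<\alpha\le1$, the probability measure $p=q+\frac\alpha{2\ell}(\nu_0-\nu_{\ell/2})$ satisfies $W_\infty(p,q)\le2\alpha$.*

**Proof.** Start at a uniform vertex of layer $0$, and follow uniformly chosen upward edges for $\ell$ steps. This gives a $2$-Lipschitz path $\Gamma:[0,\ell]\to\mathbb R^m$. Each of its edges is uniform in its layer.

Let $T'$ be independent of $\Gamma$, with density
$$\bigl(1+\alpha\mathbf 1_{[0,1]}-\alpha\mathbf 1_{[\ell/2,\ell/2+1]}\bigr)/\ell$$
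on $[0,\ell]$ and distribution function $F$. Then $T=\ell F(T')$ is uniform, and $|T-T'|\le\alpha$. Add the same independent sample from $\xi$ to $\Gamma(T)$ and to $\Gamma(T')$. This couples the tube components of $q$ and $p$ within distance $2\alpha$. Their background components are equal. ∎

**Lemma 4.** *Fix an algorithm with $N$ rounds and $Q$ queries. Each statement below holds with probability at least $0.95$ over the instance, the input, and the algorithm.*

1. *With input from $\nu_i$, every edge touched by the output has layer at cyclic distance less than $\ell/4$ from $i$.*
2. *With input from $b$, the output touches no edge.*

**Proof.** We start with statement 1. Treat the output as one extra query, made in round $N+1$.

*A restricted run.* Maintain a set of *open* vertices. Call an edge *known* if it has an open endpoint, and call the endpoints of known edges known. Initially, open the lower endpoint of the edge used to generate the input. We call this vertex the root.

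In each round, open for every query the nearest vertex among those known at the start of the round. Then answer the queries using the first formula in (13), with $\mu$ restricted to the known edges and not renormalized. At the end, let $e_*$ be the known edge nearest to the output. Break all ties by a rule that depends only on positions. The endpoints of $e_*$ are within graph distance $N+2$ of the root.

*The explored graph is a tree.* Expose the matchings only as needed. When a vertex is opened, list its unexposed edges in uniformly random order and reveal their other endpoints. At the root, list the input edge first. After the run, expose the remaining edges at all known vertices.

Call it a *collision* if a revealed endpoint has been seen before. There are $O(Q)$ exposures, and each causes a collision with conditional probability $O(Q/M)$. Thus the probability of any collision is at most $0.01$. In the absence of collisions, an edge whose endpoints are both known at some time is itself known at that time. Otherwise its later exposure would be a collision.

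*The layer moves diffusively.* Until a collision occurs, every revealed endpoint has a fresh independent position. We may therefore couple the restricted run with the same run on the infinite $4$-regular tree, so that they agree unless a collision occurs.

On the tree, the random orderings determine which edges go upward. They are independent of the positions, and the run reads only positions. Hence the path to $e_*$ is independent of these orientations.

Along any fixed path from the root, the layer increments $\sigma_j\in\{-1,1\}$ form a Markov chain. The next increment equals the previous one with probability $2/3$, so $\mathbb E\sigma_j\sigma_k=3^{-|j-k|}$. The layer displacement of the deeper endpoint of $e_*$ therefore has second moment at most $2(N+2)$. It exceeds $10\sqrt{N+2}$ in absolute value with probability at most $0.02$.

*The restricted run is the true run.* Consider the following two events.

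- **(G1)** Every vertex position is at distance more than $1/2$ from the span of any three other vertex positions.
- **(G2)** For every query $x$ of the restricted run, every vertex $v$ unknown at the start of its round, and every $u\ne v$, we have $\operatorname{dist}(\theta_v,\operatorname{span}(x,\theta_u))>1/2$.

Given the graph and the history of the restricted run, the unknown positions remain independent and uniform. By (12), one of these events fails with probability at most
$$6\bigl((\ell M)^4+(Q+1)(\ell M)^2\bigr)e^{-m/8}\le0.01.$$

Assume that both hold and that there is no collision. Suppose that a query $x$ touches an edge $uv$ which is unknown at the start of the round. One endpoint, say $v$, is then unknown. For some $t\in[0,1]$,
$$\|(1-t)\theta_u+t\theta_v-x\|\le\rho.$$
Project onto the orthogonal complement of $\operatorname{span}(x,\theta_u)$. By (G2), $t\le2\rho$, and hence $\|x-\theta_u\|\le5\rho=1/4$. By (G2) again, $u$ must be known. By (G1), it is the nearest known vertex to $x$, so it is opened before the answer is given.

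All answers in the restricted run are therefore correct, and the two runs coincide. Moreover, every edge touched by the output is known. If there is such an edge, the output also touches $e_*$.

By (G1), two segments with four distinct endpoints are more than $1/4>2\rho$ apart. Thus every edge touched by the output shares an endpoint with $e_*$. Its layer is within $10\sqrt{N+2}+2<\ell/4$ of $i$. This proves statement 1.

For statement 2, keep the set of known vertices empty and answer with $\nabla\ln b$. On (G2), the projection argument shows that neither a query nor the output can touch an edge. ∎

**Proof of Theorem 5(c).** Take $\alpha=1\wedge\bigl(r/(2\sqrt L)\bigr)$. By Lemma 3, both $p$ and $q$ are admissible inputs for the target $q$.

Consider an algorithm with worst-case error $\delta$. We may assume that $\delta\le0.05$. On each instance, the algorithm is a Markov kernel $\mathcal A$, which is the same for both input laws. Let $\mathcal T$ be the set of points touching some edge. Let $\mathcal T_0$ be the set of points touching an edge whose layer is at distance less than $\ell/4$ from $0$. Expectations below are over the instance.

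Since $q(\mathcal T)\ge1/2$, we have $q\mathcal A(\mathcal T)\ge0.45$. Lemma 4 gives $\mathbb E\,b\mathcal A(\mathcal T)\le0.05$. By cyclic symmetry, $\mathbb E\,\nu_i\mathcal A(\mathcal T)$ does not depend on $i$, so it is at least $0.85$. Applying Lemma 4 again,
$$\mathbb E\,\nu_0\mathcal A(\mathcal T_0)\ge0.8,\qquad\mathbb E\,\nu_{\ell/2}\mathcal A(\mathcal T_0)\le0.05.$$
Both $p\mathcal A$ and $q\mathcal A$ are within $\delta$ of $q$. Hence
$$2\delta\ge\mathbb E\bigl[p\mathcal A(\mathcal T_0)-q\mathcal A(\mathcal T_0)\bigr]\ge0.75\,\frac\alpha{2\ell}.$$
Since $\ell\asymp\sqrt N$ and $\sqrt L\asymp\ln Q$, the result follows. ∎

## F The optimal rate

**Proof of Corollary 2.** The lower bounds follow from Theorem 5, because $r/\sqrt{n_*}\le r/\sqrt N+\sqrt{r\eta}$ and the second term of $\omega$ is $O(r^2)$.

For the upper bounds, use the overdamped corrector with
$$n=\lfloor\min\{N/8,\ r/\eta\}\rfloor,\qquad h=\frac1{L\lceil dn^2/r^2\rceil}.$$
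Then $n\asymp n_*$ and $\bar\eta\le2r/n$. By (7), the error is $O(\omega(r,n_*))$. Under the $W_\infty$ promise, (6) gives $O(r/\sqrt{n_*})$. The chain has $J=n/(Lh)\le2dN^3/r^2$ steps, and it remains to simulate them in $N$ rounds.

Given the input $Y$, define for $0\le j\le J$
$$Z_j^{(0)}=Y+\sqrt2\,B_{jh},\qquad Z_j^{(k+1)}=Z_j^{(0)}+h\sum_{i<j}s(Z_i^{(k)}).$$
Return $Z_J^{(N)}$. This takes $N$ rounds and $NJ\le Q$ queries.

Coupling $Y$ optimally with a sample from $q$ gives
$$S:=\max_j\|s(Z_j^{(0)})\|_{L^2}\le\sqrt L\,\bigl(\sqrt d+\eta+r+\sqrt{2dn}\bigr)\lesssim\sqrt{Ldn}.$$
By induction on $k$,
$$\|Z_j^{(k)}-Z_j^{(k-1)}\|_{L^2}\le\frac SL\,\frac{(Ljh)^k}{k!}.$$
Since $Ljh\le n\le N/8$, the right side is at most $Se^{-N}/L$ when $k=N$.

Given $Y$ and the Brownian path up to time $jh$, the point $Z_{j+1}^{(N)}$ is Gaussian with mean $Z_j^{(N)}+hs(Z_j^{(N-1)})$ and covariance $2hI$. The chain rule and convexity of relative entropy give
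$$\mathsf{KL}\bigl(\operatorname{law}(Z_J^{(N)})\,\|\,p\widehat K^n\bigr)\le\frac h4\sum_{j<J}\mathbb E\|s(Z_j^{(N)})-s(Z_j^{(N-1)})\|^2\lesssim dn^2e^{-2N}.$$
Because $N\ge C\ln(2d/r)$, Pinsker's inequality bounds the additional TV error by $O(r/\sqrt N)$. ∎

## References

- [AC23] J. Altschuler, S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv, 2023.
- [AC24] J. Altschuler, S. Chewi. Faster high-accuracy log-concave sampling via algorithmic warm starts. *J. ACM*, 2024.
- [ACV24] N. Anari, S. Chewi, T.-D. Vuong. Fast parallel sampling under isoperimetry. *COLT*, 2024.
- [ATW06] M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*, 2006.
- [Bal+22] K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, S. Zhang. Towards a theory of non-log-concave sampling. *COLT*, 2022.
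- [BGL01] S. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 2001.
- [BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- [CCDR26] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
- [CGLL23] S. Chewi, P. Gerber, H. Lee, C. Lu. Fisher information lower bounds for sampling. *ALT*, 2023.
- [Che+23] S. Chen, S. Chewi, H. Lee, Y. Li, J. Lu, A. Salim. The probability flow ODE is provably fast. *NeurIPS*, 2023. Numbering follows arXiv:2305.11798.
- [Chi+03] A. Childs et al. Exponential algorithmic speedup by a quantum walk. *STOC*, 2003.
- [CW26] S. Chewi, A. Wibisono. Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859.
- [GCC24] S. Gupta, L. Cai, S. Chen. Faster diffusion sampling with randomized midpoints: sequential and parallel. arXiv:2406.00924.
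- [GR02] O. Goldreich, D. Ron. Property testing in bounded degree graphs. *Algorithmica*, 2002.
- [GTC25] W. Guo, M. Tao, Y. Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. *ICLR*, 2025.
- [Guo+26] W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
- [GW12] A. Guillin, F.-Y. Wang. Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations*, 2012.
- [HZ25] Y. He, C. Zhang. On the query complexity of sampling from non-log-concave distributions. *COLT*, 2025.
- [KLV25] F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. *COLT*, 2025.
- [Led94] M. Ledoux. A simple analytic proof of an inequality by P. Buser. *Proc. AMS*, 1994.
- [Ma+19] Y.-A. Ma, Y. Chen, C. Jin, N. Flammarion, M. Jordan. Sampling can be faster than optimization. *PNAS*, 2019.
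- [OV00] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- [Pey18] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 2018.
- [SL19] R. Shen, Y. T. Lee. The randomized midpoint method for log-concave sampling. *NeurIPS*, 2019.
- [Son+21] Y. Song et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- [Wan97] F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields*, 1997.
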